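\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cost}{\mathrm{cost}}

\title{Minimax Queue Length Regret for Contextual Queueing Bandits\\ with Adversarial Job Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

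\begin{abstract}
In a contextual queueing bandit, a scheduler learns from binary outcomes how well each server handles each job. Queue length regret is known to decay as $\tO(t^{-1/2})$ when jobs are i.i.d., but the best guarantee for adversarial contexts grows as $\log^2t$. We show that vanishing regret does not require independence. We propose CQB-Label, an algorithm for job streams whose arrival times and contexts are chosen by an oblivious adversary, subject to a load condition with unknown slack $\eps$. Its regret is bounded uniformly in time and tends to zero on every such stream. Its average regret over the $k$ worst rounds of the infinite horizon has leading term $\tO(\eps^{-2}\sqrt{d_K/k})$, where $d_K=d\min\{d,\log_2K\}$ for dimension $d$ and $K$ servers. The curvature constant $\kappa$ enters this term only logarithmically. We also prove matching lower bounds. In heavy traffic, the minimax value of this average is $\min\{d_K/\eps,\ d_K^2/(\eps^3k)+\eps^{-2}\sqrt{d_K/k}\}$ for every $k$, up to logarithmic factors. The hard instances are i.i.d., so by this measure adversarial streams are no harder than stochastic ones. For stationary streams, a restarted version attains the same leading term at every single round, with no mixing assumption on the contexts.
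\end{abstract}

\section{Introduction}

A compute cluster or a router for language models must repeatedly decide which waiting job to run and where to run it. The chance of success depends on both the job and the server, and it has to be learned during operation. The incoming jobs are seldom an i.i.d.\ sample. Requests come in bursts, their topics drift, and new kinds of job appear long after launch.

Queueing bandits \citep{krishnasamy2016} measure the price of learning by the queue length regret $R_t$, the expected excess queue length at round $t$ over an oracle that knows the service rates. \citet{bkl2026} added job contexts through a logistic model and obtained a $\tO(t^{-1/4})$ bound for i.i.d.\ contexts; see also \citet{bsl2026}. \citet{source} reached the optimal exponent $1/2$ for a known horizon, and asked for bounds that also match in $d$ and $\kappa$. \citet{wise} then removed the known horizon and the feature diversity condition, and weakened the slack condition.

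Each of these decaying bounds rests on past jobs being a sample from the law of future jobs. For adversarial contexts, the only guarantee we know is $R_t=\mathcal O(\log^2t)$, proved by \citet{bkl2026} for Bernoulli arrivals. That bound does not even keep the expected queue length bounded. It has been unclear whether regret must grow in this setting, can stay bounded, or can vanish.

We show that it can vanish, and we determine how fast. The rate has to be stated with care, because an adversary can spoil any one round by introducing unfamiliar jobs just before it. We therefore ask how many rounds the adversary can spoil, and by how much. Both are captured by the \emph{worst-$k$ regret}
\begin{equation}\label{eq:worstk}
\overline R_k=\sup_{\mathcal T\subset\mathbb N,\ |\mathcal T|=k}\ \frac1k\sum_{t\in\mathcal T}R_t .
\end{equation}
Here $\overline R_1=\sup_tR_t$, the total regret of the first $T$ rounds is at most $T\overline R_T$, and $\overline R_k\to0$ implies $R_t\to0$. Write $d_K=d\min\{d,\log_2K\}$. In this summary we treat the smallest best-server success probability as a constant. Our results are the following.
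\begin{itemize}
\item We give an algorithm for adversarial job streams that needs no knowledge of the horizon, the load or the slack. It satisfies $\sup_tR_t=\tO(d_K/\eps+\kappa^3d^3)$, with no dependence on $t$ even in the logarithms. It also satisfies $\overline R_k=\tO(\eps^{-2}\sqrt{d_K/k})$, up to a term of order $1/k$ (Theorem~\ref{thm:upper}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). For $\eps\le c\,d_K/(\kappa d)^3$ and every $k\ge1$, the minimax worst-$k$ regret is
\begin{equation}\label{eq:minimax}
\widetilde\Theta\left(\min\left\{\frac{d_K}{\eps},\ \frac{d_K^2}{\eps^3k}+\frac1{\eps^2}\sqrt{\frac{d_K}{k}}\right\}\right),
\end{equation}
and the minimax regret at any fixed late round is $\widetilde\Theta(d_K/\eps)$. For large $k$, the rate is tight whenever $\eps$ is below an absolute constant.
\item For stationary streams, random restarts give $R_t=\tO(\eps^{-2}\sqrt{d_K/t})$ at every round, up to a term of order $1/t$ (Theorem~\ref{thm:stationary}). The contexts may be arbitrarily dependent.
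\item The main idea is to fix each job's priority and servers from information that predates the job. This separates learning from the queue dynamics and permits a pathwise comparison with the oracle.
\end{itemize}

\section{Preliminaries}

We use the model of \citet{source}, with a general stream of jobs.

\subsection{Model}
There is one queue, empty at round $1$, and $K\ge2$ servers. Let $Q(t)$ be the queue length at the start of round $t$. If $Q(t)>0$, the learner attempts one waiting job on one server. An attempt of a job with context $x$ on server $a$ succeeds with probability
\[
p(x,a)=\mu(\langle\phi(x,a),\theta^*\rangle),\qquad \mu(z)=(1+e^{-z})^{-1},
\]
where $\phi(x,a)\in\mathbb R^d$ is known and $\theta^*$ is not. The outcome $D(t)\in\{0,1\}$ is observed, and the job leaves on success. Empty rounds have $D(t)=0$ and give no feedback. At the end of the round, $A(t)\in\{0,1\}$ jobs arrive, so $Q(t+1)=Q(t)-D(t)+A(t)$.

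The job arriving in round $j$, if any, is called job $j$, and its context is $x^{(j)}$. The \emph{stream} is the sequence of arrivals and contexts. We write
\[
p_j(a)=p(x^{(j)},a),\qquad p_j^*=\max_ap_j(a),\qquad g_j(a)=p_j^*-p_j(a).
\]

\subsection{Oracle policy and queue length regret}
The oracle receives the same stream. It always attempts a waiting job with the largest $p_j^*$, on a best server for that job. With $Q^*(t)$ its queue length, the regret is $R_t=\E[Q(t)-Q^*(t)]$, and $\overline R_k$ is given by \eqref{eq:worstk}.

\subsection{Job sizes and coupling}
Let $U_{j,n}$, for $j,n\ge1$, be i.i.d.\ uniform on $[0,1]$. In both systems, the $n$th attempt of job $j$ succeeds on server $a$ exactly when $U_{j,n}\le p_j(a)$. The \emph{size} of a job is the number of attempts it needs. Under the oracle this is $G_j=\min\{n:U_{j,n}\le p_j^*\}$. We use a classical property of priority rules.

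\begin{lemma}\label{lem:priority}
Fix jobs with arrival times, integer sizes and nonnegative weights. At every round, the weighted sum of remaining sizes is minimized by always serving an unfinished job of largest weight. The minimum is over all schedules, including those that idle.
\end{lemma}
\begin{proof}
Let $W_r(t)$ be the total remaining size of the waiting jobs with weight above $r$. Under any schedule, $W_r(t+1)$ is at least $[W_r(t)-1]^+$ plus the newly arrived size in this class. The priority rule attains equality, so by induction it minimizes every $W_r(t)$. Integrate over $r\ge0$.
\end{proof}

In particular, $R_t\ge0$ for every policy, as in \citet{bvw1985}. To see this, realize an attempt on server $a$ as a coin of bias $p_j(a)/p_j^*$ which, on heads, triggers a best-server attempt. Job $j$ then needs $G_j$ heads. By memorylessness, $\E[Q(t)]$ is the expected $p_j^*$-weighted number of heads still needed, and the oracle minimizes this number pathwise.

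\subsection{Assumptions}

\begin{assumption}\label{ass:norm}
We have $\|\phi(x,a)\|_2\le1$ and $\|\theta^*\|_2\le S$ for a known $S\ge1$.
\end{assumption}

\begin{assumption}\label{ass:exo}
The stream is independent of the variables $U_{j,n}$ and of the learner's random choices. Its law is arbitrary and may depend on $\theta^*$ and on the algorithm.
\end{assumption}

\begin{assumption}\label{ass:slack}
There are $\eps,p_0\in(0,1)$ and $b\ge1$, unknown to the learner, such that $p_j^*\ge p_0$ for every job and
\[
\E\exp\Big(\eps p_0\sum_{j=s}^{t-1}\big(A(j)/p_j^*-1+\eps\big)\Big)\le b\qquad\text{for all }s\le t .
\]
\end{assumption}

Set $\kappa=1/\dot\mu(S)=e^S+2+e^{-S}$. Then $\kappa\ge5$, $S\le\log\kappa$, and every success probability is at least $1/\kappa$.

The quantity $A(j)/p_j^*$ is the expected work arriving in round $j$, taken to be zero when there is no arrival. Assumption~\ref{ass:slack} is a traffic envelope in the sense of \citet{chang1994}, and it covers the following cases.
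\begin{enumerate}
\item[(a)] Any deterministic stream that brings expected work at most $(1-\eps)n+\sigma$ in every $n$ consecutive rounds. Here $\log b=\eps p_0\sigma$.
\item[(b)] Any stream in which $A(j)/p_j^*$ has conditional mean at most $1-2\eps$ given the earlier stream. Here $b=1$, because $e^x\le1+(1+\eps)x$ on $[0,\eps]$ and $(1+\eps)(1-2\eps)\le1-\eps$. This includes the capacity slack of \citet{wise}.
\item[(c)] Bernoulli$(\lambda)$ arrivals with arbitrary contexts satisfying $p_j^*\ge\lambda+\eps_0$, which is the slack condition of \citet{bkl2026} and \citet{source}. Apply the calculation in (b) to $A(j)/p_0$, with $p_0=\lambda+\eps_0$ and $\eps p_0=\eps_0/2$.
\end{enumerate}
Throughout, $c$ and $C$ are positive absolute constants whose values may change.

\section{Vanishing queue length regret via job labels}

\subsection{Motivation and comparison with previous works}
Regard the arrival rate and the service probabilities as constants. For i.i.d.\ streams, the bound of \citet{source} contains the term $\tO(\kappa^3d^{3/2}\sigma_0^{-3}\eps^{-7/2}t^{-1/2})$, where $\sigma_0^2\le1/d$ measures feature diversity. The bound of \citet{wise} is $\tO(\kappa d\eps^{-9/2}t^{-1/2})$. Three obstacles separate these results from \eqref{eq:minimax}.

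First, the confidence level cannot be tied to the clock, since that puts $\log t$ into the bound. It cannot be fixed either, since an early estimation error might then persist forever. We tie it to the accuracy instead. Level $i$ of our algorithm aims at accuracy $2^{-i}$ and fails with probability $2^{-\Omega(i)}$. It also shrinks any error inherited from level $i-1$ by a constant factor.

Second, the set of waiting jobs depends on past outcomes, even when the stream does not. This breaks the independence behind confidence widths of order $\sqrt{\log K}$. We restore it by deciding in arrival order which jobs supply samples, and by releasing the samples at dates that ignore the state of the queue.

Third, serving a job out of turn to obtain its sample has a constant cost, which is too high to pay for every sample. We let sampled jobs wait for their turn and intervene only when a whole batch falls due. Only $\tO(d)$ due dates can ever disturb a busy period of typical length.

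\subsection{Proposed algorithm}
CQB-Label gives each job $j$ a \emph{label} $(v_j,a_j,a_j')$. The number $v_j$ is its priority, $a_j'$ is the server for its first attempt, and $a_j$ is the server for all later attempts. Some first attempts are declared \emph{probes}, and only probes are used for estimation.

Let $\bar d=\min\{d,\log_2K\}$ and $\eta=1/(2\sqrt d)$. For each level $i\ge1$, set
\begin{gather*}
\Delta_i=2^{-i},\qquad \Xi_i=2^id\kappa,\qquad \ell_i=200\log\Xi_i,\qquad n_i=\lceil d\ell_i\rceil,\\
\alpha_i=2\bar d+\ell_i,\qquad \beta_i=14S\sqrt{\alpha_i}.
\end{gather*}
For a closed interval $J$, let $\Pi_J$ be the projection onto $J$. Let $\mu_J$ equal $\mu$ on $J$ and follow the tangent lines at the endpoints outside $J$.

Each level has a \emph{pilot table} and a \emph{main table}. A table stores probes $(\phi_s,\psi_s,J_s,D_s)$, where $D_s$ is the outcome and the other entries are specified below. Its Gram matrix is $\V=\V_0+\sum_s\psi_s\psi_s\tp$, and its estimate is the solution $\theta$ of
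\begin{equation}\label{eq:est}
\sum_s\big(D_s-\mu_{J_s}(\langle\phi_s,\theta\rangle)\big)\phi_s=\alpha\theta .
\end{equation}
This is the optimality condition of a strongly convex problem, so the solution exists and is unique.

A job climbs through the levels. Write $\phi(a)=\phi(x^{(j)},a)$. The job enters level $i$ with estimates $\hat p_{i-1}(a)$ of its success probabilities, starting from $\hat p_0\equiv1/2$. With $\tilde\theta_i$ the current pilot estimate, put
\[
\tau_i(a)=\Delta_i+\max_{a'}\hat p_{i-1}(a')-\hat p_{i-1}(a),\qquad z(a)=\langle\phi(a),\tilde\theta_i\rangle .
\]
The two tables use the following quantities.
\begin{center}
\begin{tabular}{lll}
\toprule
&pilot table&main table\\
\midrule
$\alpha$ and $\V_0$&$1/\kappa$ and $\I$&$\alpha_i$ and $\alpha_i\I$\\
interval $J(a)$&$[-S,S]$&$[z(a)-\eta,\,z(a)+\eta]$\\
vector $\psi(a)$&$\phi(a)$&$\sqrt{\dot\mu(z(a))}\,\phi(a)$\\
threshold $\rho(a)$&$1/(16\kappa^2d^2\ell_i)$&$\tau_i(a)^2/(16\beta_i)^2$\\
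probe probability $q(a)$&$\Delta_i$&$\Delta_i^2/\tau_i(a)^2$\\
\bottomrule
\end{tabular}
\end{center}
The product $q\rho$ is constant within each table, and the table's batch size is $B=\lceil4\ell_i/(q\rho)\rceil$. Every table starts with no probes and one empty batch. A table of level $i$ is \emph{exhausted} once it has absorbed $n_i$ batches. Ties are broken by smallest index.

\begin{algorithm}[t]
\caption{CQB-Label: computing the label of job $j$}\label{alg:label}
\begin{algorithmic}[1]
\State Each table whose batch has a due date less than $j$ absorbs the batch's probes and opens an empty batch
\For{$i=1,2,\ldots$}
\State $I_j\gets i$,\quad $v_j\gets\max_a\hat p_{i-1}(a)$,\quad $a_j\gets\arg\max_a\hat p_{i-1}(a)$,\quad $a_j'\gets a_j$
\State \textbf{if} $j\le2^i$ \textbf{then return}
\For{the pilot table and then the main table of level $i$}
\If{the table is not exhausted and some $a$ has $\|\psi(a)\|_{\V^{-1}}^2>\rho(a)$}
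\If{its batch has fewer than $B$ jobs}
\State Add job $j$ to the batch
\State With probability $q(a)$, set $a_j'\gets a$ and declare the first attempt a probe
\State If the batch now has $B$ jobs, give it the due date $j+2^i$
\EndIf
\State \textbf{return}
\EndIf
\EndFor
\State $\hat p_i(a)\gets\mu(\Pi_{J(a)}\langle\phi(a),\hat\theta_i\rangle)$ for all $a$, using the main table's $J(a)$ and estimate $\hat\theta_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:label} defines the labels, and we call $I_j$ the \emph{level} of job $j$. In a nonempty round $t$, the scheduler acts as follows.
\begin{enumerate}
\item It labels jobs in arrival order for as long as the outcomes needed in line~1 are known.
\item If a batch with due date less than $t$ contains an unattempted probe, it attempts one such probe. We call this a \emph{forced} attempt.
\item Otherwise it attempts a waiting job with the largest $v_j$, on the server given by the label.
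\end{enumerate}
If step~1 leaves a job unlabeled, then step~2 applies. Hence the scheduler is well defined and never idles while a job waits. A label may be computed late, but its value does not depend on the schedule. It is a function of the stream, the probe coins of jobs up to $j$, and the variables $U_{j',1}$ with $j'<j$.

To state the guarantee, let
\[
M=\frac{d_K}{\eps p_0^4}+\frac{\kappa^3d^3}{p_0^2},\qquad \Lambda_k=\log\frac{bkd\kappa}{\eps p_0}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:norm}--\ref{ass:slack}, CQB-Label satisfies $\sup_tR_t\le C\Lambda_1^{C}M$ and, for every $k\ge1$,
\begin{equation}\label{eq:upper}
\overline R_k\le C\Lambda_k^{C}\left(\frac{1}{\eps^2p_0^2}\sqrt{\frac{d_K}{k}}+\frac{M^2}{\eps k}\right).
\end{equation}
In particular, $R_t\to0$ as $t\to\infty$.
\end{theorem}

Thus, over the whole infinite horizon, only $\tO(d_K/(\eps^4p_0^4r^2)+M^2/(\eps r))$ rounds have regret above $r$.

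For stationary streams we can also control every individual round. For each $m\ge0$, independently draw a restart round uniformly from $\{2^m,\ldots,2^{m+1}-1\}$. Jobs from that round onward are labeled by a fresh copy of Algorithm~\ref{alg:label}, whose clock starts at the restart. Earlier jobs keep their labels. Due dates of the old copy that fall at or after the restart are cancelled.

\begin{theorem}\label{thm:stationary}
Suppose that Assumptions~\ref{ass:norm}--\ref{ass:slack} hold and the stream is stationary. For CQB-Label with restarts and every $t\ge1$, the regret $R_t$ is at most the right-hand side of \eqref{eq:upper} with $k=t$.
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:stationary}}\label{sec:upper}
We state four lemmas, which are proved in Appendix~\ref{app:upper}, and then combine them. Let $\mathcal H_j$ be generated by the stream, the restart rounds if any, and the coins and uniform variables of the jobs before $j$. It determines $I_j$, $v_j$ and $a_j$. Call a job $j$ of level $i$ \emph{reliable} if
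\begin{equation}\label{eq:reliable}
|v_j-p_j^*|\le3\Delta_i,\qquad g_j(a_j)\le7\Delta_i,\qquad \E[g_j(a_j')\mid\mathcal H_j]\le14\Delta_i .
\end{equation}
The first lemma contains all of the statistical work.

\begin{lemma}\label{lem:labels}
In one run of Algorithm~\ref{alg:label}, at most $2n_i$ batches of level $i$ receive a due date, and at most $N_i$ jobs have level $i$. Here $N_i$ is deterministic and satisfies
\[
N_i\le C\ell_i^5\,(d_K4^i+\kappa^2d^32^i),\qquad N_i\le\Xi_i^{19}.
\]
For all $i$ and $j$, the probability that job $j$ has level $i$ and is unreliable is at most $\Xi_i^{-90}$.
\end{lemma}

We next compare the two queues pathwise. Let $\widehat G_j\ge G_j$ be the size of job $j$ under its label, and set
\[
Z_j=\widehat G_j-G_j,\qquad \cost_j=p_j^*Z_j+|v_j-p_j^*|\,\widehat G_j .
\]
Quantities attached to job $j$ are zero if there is no such job. For $j<t$, let $r_j(t)$ and $r_j^*(t)$ be the remaining sizes at the start of round $t$ under the learner and the oracle. Put $\Phi(t)=\sum_{j<t}p_j^*r_j(t)$ and $\Phi^*(t)=\sum_{j<t}p_j^*r_j^*(t)$.

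\begin{lemma}\label{lem:path}
We have $R_t\le\E[\Phi(t)-\Phi^*(t)]$. Moreover, let $s\le t$ be the last round with $Q(s)=0$. If no forced attempt occurs strictly between rounds $s$ and $t$, then $\Phi(t)-\Phi^*(t)\le\sum_{j=s}^{t-1}\cost_j$.
\end{lemma}

It remains to handle busy periods that are long or contain a forced attempt. Call a job \emph{fine} if it is reliable and $\Delta_{I_j}\le p_0/14$. Let $\Gamma_j=\min\{n\ge2:U_{j,n}\le1/\kappa\}$. These variables are i.i.d.\ and are independent of the stream, the labels, the levels and reliability. They satisfy $\widehat G_j\le\Gamma_j$ and $\E[\Gamma_j^2]\le4\kappa^2$. Define the \emph{charge} of a job and the backlog of charges by
\[
\chi_j=\begin{cases}56\Delta_{I_j}/p_0^2,&\text{job $j$ is fine},\\ \Gamma_j,&\text{job $j$ is not fine},\end{cases}
\qquad Y_t=\max_{s\le t}\sum_{j=s}^{t-1}\Big(\chi_j-\frac\eps4\Big).
\]

\begin{lemma}\label{lem:decomp}
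A fine job of level $i$ has $\E[\cost_j\mid\mathcal H_j]\le37\Delta_i/p_0$. Next, fix $k\ge1$ and set
\[
\zeta=\frac{\eps p_0}8,\qquad y=\frac1\zeta\log\frac{8bk}{\zeta^2\eps},\qquad L=\Big\lceil\frac{8(1+y)}{\eps}\Big\rceil .
\]
Let $F_t$ be the event that a batch of some level $i$ with $2^i\le L$ has its due date in $[t-L,t)$. Then $R_t\le2+y+\E[Y_t]$ and
\begin{equation}\label{eq:decomp}
R_t\le\sum_{j=t-L}^{t-1}\E[\cost_j]+(1+y)\P(F_t)+\E[Y_t]+\frac1k .
\end{equation}
\end{lemma}

The last lemma shows that a bounded group of jobs can affect only the rounds that closely follow its members.

\begin{lemma}\label{lem:group}
Let $\mathcal J$ be a random set of at most $N$ jobs. Suppose that, given $\mathcal J$, their charges are i.i.d.\ from a fixed law with second moment at most $\sigma^2$. For $\gamma>0$, let $Y_t^{\mathcal J}=\max_{s\le t}\sum_{j=s}^{t-1}(\chi_j\ind{j\in\mathcal J}-\gamma)$. Then $\E[Y_t^{\mathcal J}]\le N\sigma$ and
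\[
\E[Y_t^{\mathcal J}]\le\sum_{n=1}^{t-1}h(n)\,\P(t-n\in\mathcal J),
\]
where $h\ge0$ is nonincreasing, does not depend on $t$, and has $\|h\|_1=\sum_{n\ge1}h(n)\le N\sigma^2/\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a set $\mathcal T$ of $k$ rounds, and let $\lesssim$ hide factors $C\Lambda_k^C$. Then $1+y\lesssim1/(\eps p_0)$ and $L\lesssim1/(\eps^2p_0)$. Every level with $2^i\le\max\{k,L,448/(\eps p_0^2)\}$ has $i\le\ell_i\le C\Lambda_k$. For those levels, $n_i\lesssim d$ and $N_i\lesssim d_K4^i+\kappa^2d^32^i$.

For nonnegative sequences $h$ and $\pi$ with $\sum_j\pi(j)\le N$, exchanging the sums gives
\begin{equation}\label{eq:avg}
\frac1k\sum_{t\in\mathcal T}\sum_{n=1}^{t-1}h(n)\pi(t-n)\le\|h\|_1\min\Big\{\sup_j\pi(j),\ \frac Nk\Big\}.
\end{equation}
By Lemma~\ref{lem:labels}, we may take $\pi(j)$ to be the probability of any of three events:
\begin{itemize}
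\item a batch of level $i$ has due date $j$, with $N=2n_i$;
\item job $j$ has level $i$ and is reliable, with $N=N_i$;
\item job $j$ has level $i$ and is unreliable, with $N=N_i$. In this case the minimum in \eqref{eq:avg} is at most $\Xi_i^{-45}\sqrt{N_i/k}$.
\end{itemize}
Let $A_1,A_2,A_3$ be the averages over $\mathcal T$ of the first three terms in \eqref{eq:decomp}.

For $A_1$, note that every job has $\cost_j\le2\Gamma_j$ and that $\E[2\Gamma_j]\le4\kappa$. Apply \eqref{eq:avg} with $h(n)=\ind{n\le L}$, separately to fine jobs, other reliable jobs and unreliable jobs:
\[
\frac{A_1}{L}\le\frac{37}{p_0}\sum_i\Delta_i\min\Big\{1,\frac{N_i}k\Big\}+4\kappa\sum_{2^i<14/p_0}\frac{N_i}{k}+4\kappa\sum_i\Xi_i^{-45}\sqrt{\frac{N_i}k}.
\]
In the first sum, the levels with $2^i>k$ contribute at most $2/k$ in total. Each other level contributes $\lesssim\sqrt{d_K/k}+\kappa^2d^3/k$, because $\min\{1,x+x'\}\le\sqrt x+x'$. The second term is $\lesssim\kappa^3d^3/(p_0^2k)$. The third is at most $k^{-1/2}$, because $N_i\le\Xi_i^{19}$. Hence
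\[
A_1\lesssim\frac1{\eps^2p_0^2}\sqrt{\frac{d_K}k}+\frac{\kappa^3d^3}{\eps^2p_0^3k}\le\frac1{\eps^2p_0^2}\sqrt{\frac{d_K}k}+\frac{M^2}{\eps k}.
\]

For $A_2$, a union bound and \eqref{eq:avg} give
\[
A_2\le(1+y)\min\Big\{1,\ \frac Lk\sum_{2^i\le L}2n_i\Big\}\lesssim\frac1{\eps p_0}\sqrt{\frac{Ld}k}\lesssim\frac1{\eps^2p_0^2}\sqrt{\frac{d_K}k}.
\]

For $A_3$, let $i_0$ be the largest $i$ with $\Delta_i>\eps p_0^2/448$. A reliable job of level above $i_0$ is fine and has charge at most $\eps/8$. We divide the remaining jobs into groups for Lemma~\ref{lem:group}.
\begin{itemize}
\item For $i\le i_0$, the reliable jobs of level $i$ form a group with $\gamma=\eps/(16i_0)$ and $\sigma=\sigma_i$. Here $\sigma_i=56\Delta_i/p_0^2$ if $\Delta_i\le p_0/14$, and $\sigma_i=2\kappa$ otherwise.
\item For every $i$, the unreliable jobs of level $i$ form a group with $\gamma=\eps\Delta_i/16$ and $\sigma=2\kappa$.
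\end{itemize}
The values of $\gamma$ sum to $\eps/8$, so $Y_t\le\sum_{\mathcal J}Y_t^{\mathcal J}$. The bound on $N_i$ gives
\begin{equation}\label{eq:mass}
\sum_{i\le i_0}N_i\sigma_i\lesssim\frac{d_K2^{i_0}+\kappa^2d^3}{p_0^2}+\frac{\kappa^3d^3}{p_0^2}\lesssim M .
\end{equation}
By Lemma~\ref{lem:group} and \eqref{eq:avg},
\begin{equation}\label{eq:A3}
A_3\le\sum_{i\le i_0}\frac{16i_0N_i^2\sigma_i^2}{\eps k}+\sum_i\frac{64\kappa^2N_i^{3/2}\Xi_i^{-45}}{\eps\Delta_i\sqrt k}\lesssim\frac{M^2}{\eps k}+\frac1{\eps\sqrt k},
\end{equation}
where the second sum is bounded using $\kappa^2/\Delta_i\le\Xi_i^2$ and $N_i\le\Xi_i^{19}$. Adding $A_1$, $A_2$, $A_3$ and $1/k$ proves \eqref{eq:upper}.

For the uniform bound, take $k=1$ and use $R_t\le2+y+\E[Y_t]$. The reliable groups contribute at most \eqref{eq:mass} to $\E[Y_t]$, and the unreliable groups at most the second sum in \eqref{eq:A3}. Thus $R_t\lesssim M$. Finally, $\overline R_k\to0$ shows that only finitely many $R_t$ exceed any given positive number, and $R_t\ge0$.
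\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
The proofs of Lemmas~\ref{lem:path}--\ref{lem:group} are unaffected by restarts, and Lemma~\ref{lem:labels} applies to each run. Since $R_1=0$, assume $t\ge2$. Consider any of the three events listed after \eqref{eq:avg}, and let $\pi_0(j)$ be its probability without restarts. Given that the last restart up to round $j$ is at $s$, the event has probability $\pi_0(j-s+1)$ by stationarity. Each value of $s$ has probability at most $4/j$. Hence the probability with restarts satisfies $\pi(j)\le\min\{\sup\pi_0,\,4N/j\}$.

Every $h$ used above is nonincreasing, while $1/(t-n)$ increases in $n$. Chebyshev's sum inequality therefore gives
\[
\sum_{n=1}^{t-1}h(n)\pi(t-n)\le\|h\|_1\min\Big\{\sup\pi_0,\ \frac{\nu N}t\Big\},\qquad \nu=\lceil8(1+\log_2t)\rceil .
\]
Also, at most $\nu N_i$ jobs before round $t$ have level $i$. Repeat the bounds on $A_1,A_2,A_3$ at the single round $t$, with $k=t$, with the groups restricted to jobs before $t$, and with this display in place of \eqref{eq:avg}. Each bound grows by a factor of at most $\nu^2$.
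\end{proof}

\section{Queue length regret lower bound analysis}\label{sec:lower}

We now show that each term in \eqref{eq:minimax} is necessary. We use one family of instances at two scales. When the servers differ by a large multiple of $\eps$, the queue is overloaded for order $d_K/\eps^2$ rounds. When they differ by much less, an error made in a long queue remains visible for order $\eps^{-2}$ rounds.

Let $\mathcal C=\mathcal C(d,K,S,\eps)$ be the class of instances satisfying Assumptions~\ref{ass:norm}--\ref{ass:slack} with $p_0=1/2$ and $b=1$. The infima below are over all policies, which may know $\eps$, $k$ and $t$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge1$, $K\ge2$, $S\ge1$ and $\eps\le c$.
\begin{enumerate}
\item[(i)] If $k\ge d_K(d+\eps^{-2})$, then $\inf\sup_{\mathcal C}\overline R_k\ge c\,\eps^{-2}\sqrt{d_K/k}$.
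\item[(ii)] If $\eps\le c/\sqrt d$, then for every $k\ge1$,
\[
\inf\sup_{\mathcal C}\overline R_k\ge c\min\Big\{\frac{d_K}\eps,\ \frac{d_K^2}{\eps^3k}+\frac1{\eps^2}\sqrt{\frac{d_K}k}\Big\}.
\]
\item[(iii)] If $\eps\le c/\sqrt d$ and $t\ge Cd_K/\eps^2$, then $\inf\sup_{\mathcal C}R_t\ge c\,d_K/\eps$.
\end{enumerate}
Parts (i) and (ii) hold even if the stream is required to be i.i.d.
\end{theorem}

\begin{remark}
If $\eps\le c\,d_K/(\kappa d)^3$, then $\eps\le c/\sqrt d$ and $M\le Cd_K/\eps$ on $\mathcal C$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give \eqref{eq:minimax}. Part (iii) shows that the convergence $R_t\to0$ cannot be uniform over streams, which is why the rate is stated for $\overline R_k$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $m=\min\{d,\lfloor\log_2K\rfloor\}$, $n=\lfloor d/m\rfloor$ and $d'=nm^2$, so that $d_K/4\le d'\le d_K$. Identify the servers with the vectors $a\in\{\pm1\}^m$, repeating one vector if $K>2^m$. Contexts are i.i.d.\ uniform on $[n]$. The feature $\phi(x,a)$ equals $a/\sqrt m$ in the $x$th block of $m$ coordinates and zero elsewhere.

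For $0<\Delta\le d^{-1/2}$ and $\omega\in\{\pm1\}^{n\times m}$, let $\theta^*=\Delta\omega/\sqrt m$, padded with zeros. Then $\|\theta^*\|_2\le1$, and every job has best success probability $p^*=\mu(\Delta)\in[1/2,3/4]$. Arrivals are i.i.d.\ Bernoulli with rate $\lambda=(1-2\eps)p^*$. By case (b) after Assumption~\ref{ass:slack}, these instances lie in $\mathcal C$.

Fix a policy and draw $\omega$ uniformly. In this section and Appendix~\ref{app:lower}, $\P$, $\E$ and $R_t$ include the average over $\omega$. A lower bound on a sum of the $R_t$ over fixed rounds then holds for some fixed $\omega$. Let $g(u)$ be $p^*$ minus the success probability of the attempt in round $u$, with $g(u)=0$ in empty rounds. Set $L_0=\lfloor\eps^{-2}\rfloor$.

The first lemma shows that the learner cannot confine its errors to convenient rounds.

\begin{lemma}\label{lem:assouad}
Let $T\ge n$. Let $\iota_u\in\{0,1\}$ be determined by the history before round $u$, with $\iota_u=0$ in empty rounds. Then
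\[
\E\sum_{u\le T}g(u)\iota_u\ge\frac\Delta6\Big(\E\sum_{u\le T}\iota_u-7T\,(\Delta^2T/d')^{1/4}\Big).
\]
\end{lemma}

The second converts errors into regret.

\begin{lemma}\label{lem:persist}
For $\eps\le c$ and every $t$,
\[
R_t\ge\frac12\sum_{u=\max\{1,\,t-L_0\}}^{t-1}\E\big[g(u)\ind{Q(u)\ge4/\eps}\big].
\]
Moreover, $\E[Q^*(t)]\le1/(4\eps)$, and there is an absolute $c_0\in(0,1)$ such that $\P(Q(u)\ge4/\eps)\ge c_0$ for all $u>L_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_1=(c_0/28)^2$. If $\Delta\le c_1\sqrt{d'/T}$, the term subtracted in Lemma~\ref{lem:assouad} is at most $c_0T/4$. We also use that $\overline R_k$ is nonincreasing in $k$, and that $k\overline R_k$ is nondecreasing because regret is nonnegative.

\emph{Small gaps.} Let $T\ge\max\{2L_0,d\,d_K\}$ and $\Delta=c_1\sqrt{d'/T}\le d^{-1/2}$. Take $\iota_u=\ind{u>L_0,\ Q(u)\ge4/\eps}$. Then $\E\sum_{u\le T}\iota_u\ge c_0T/2$, so Lemma~\ref{lem:assouad} gives
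\begin{equation}\label{eq:small}
\E\sum_{u\le T}g(u)\iota_u\ge c_0\Delta T/24\ge c\sqrt{d_KT}.
\end{equation}
In Lemma~\ref{lem:persist}, each $u\le T$ contributes to $L_0$ rounds $t\le2T$. Hence
\begin{equation}\label{eq:tail}
\sum_{t\le2T}R_t\ge c\,\eps^{-2}\sqrt{d_KT}.
\end{equation}
Taking $T=2k$ and using $\overline R_k\ge\overline R_{4k}$ proves (i).

\emph{Overload.} Now let $\eps\le c/\sqrt d$. We claim that there are $\Delta$ and $T\in[cd_K/\eps^2,\,Cd_K/\eps^2]$, not depending on the policy, such that
\begin{equation}\label{eq:plateau}
R_{T+1}\ge c\,\frac{d_K}\eps,\qquad \frac1{2T}\sum_{t\le2T}R_t\ge c\,\frac{d_K}\eps .
\end{equation}
First take $\Delta=96\eps\le d^{-1/2}$ and $T=\lfloor c_1^2d'/\Delta^2\rfloor$. There is an absolute $C_0$ such that $d_K\ge C_0$ implies $T\ge\eps^{-2}\ge n$. In that case, apply Lemma~\ref{lem:assouad} with $\iota_u=\ind{Q(u)>0}$. Since $p^*\ge\Delta/6$,
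\[
\E[Q(T+1)]=(\lambda-p^*)T+\E\sum_{u\le T}\big(g(u)\iota_u+p^*(1-\iota_u)\big)\ge-2\eps T+\frac{\Delta T}{12}=6\eps T .
\]
The mean queue length falls by at most $2\eps$ per round. So $R_t\ge4\eps T-1/(4\eps)\ge3\eps T$ for $T<t\le2T$, which gives \eqref{eq:plateau}.

If $d_K<C_0$, use the small-gap instance with $T=2L_0$ instead. This is allowed for small $\eps$, because $d\le d_K<C_0$. The first part of \eqref{eq:plateau} then follows from \eqref{eq:small} and Lemma~\ref{lem:persist}, and the second from \eqref{eq:tail}.

\emph{Conclusion.} The second part of \eqref{eq:plateau} and the two monotonicity properties give
\[
\sup_{\mathcal C}\overline R_k\ge c\min\{d_K/\eps,\ d_K^2/(\eps^3k)\}\qquad\text{for all }k.
\]
This proves (ii) for $k<2d_K/\eps^2$. For larger $k$, part (i) also applies, and the larger of the two bounds proves (ii).

For (iii), precede the stream by $t-T-1$ rounds without arrivals. The delayed instance is still in $\mathcal C$, and the added rounds reveal nothing. The first part of \eqref{eq:plateau} therefore applies at round $t$.
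\end{proof}

\section{Conclusion}
Queue length regret can be made to vanish on every exogenous job stream with slack. In heavy traffic, the minimax regret over the $k$ worst rounds is the same for adversarial and i.i.d.\ streams up to logarithmic factors, and we determined it in $d$, $K$, $\eps$ and $k$. We have not optimized the constants, the powers of $p_0$, or the additive term $\kappa^3d^3$. That term is why \eqref{eq:minimax} is stated for small $\eps$. Streams that react to service outcomes are outside our model, and it would be interesting to find the right benchmark and rate for them.

\appendix

\section{Related work}

\paragraph{Queueing and contextual queueing bandits.}
\citet{krishnasamy2016} identified an early stage in which regret grows and a late stage in which it decays. \citet{freund2023} showed that, without contexts, the transient cost of learning is of order $K/\eps$ up to logarithms. Our term $d_K/\eps$ is the contextual counterpart, and we follow them in charging only errors that exceed a fraction of the slack. \citet{leekim2026} allow adversarial service but compare with a fixed server and have no contexts. \citet{choi2026} study nonpreemptive service with contexts.

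The closest works are \citet{bkl2026} and \citet{source,wise}. The last of these uses a workload potential and randomly shifted epochs, and proves a fixed-round lower bound of order $\min\{d,\log K\}/(\eps^2\sqrt t)$ for large $t$. Its observation that errors persist for $\eps^{-2}$ rounds also drives Lemma~\ref{lem:persist}. The telescoping in that lemma and our use of Chebyshev's sum inequality follow \citet{bkl2026}. Writing a queue length as an integral of workloads, as we do in Lemmas~\ref{lem:priority} and~\ref{lem:path}, is an established idea in scheduling theory; see \citet{scully2020}.

\paragraph{Linear and logistic bandits.}
Conditionally independent samples arranged in levels are due to \citet{auer2002}. Counting inaccurate rounds over an infinite horizon is the uniform-PAC viewpoint of \citet{dann2017}, which \citet{he2021} implement with levels of bounded size. Those guarantees hold with a fixed confidence, whereas we need bounds in expectation. Sampling by the inverse squared gap estimated at the previous level, so that old errors decay geometrically, comes from \citet{gupta2019}. Determinant doubling is from \citet{abbasi2011}. \citet{faury2020}, \citet{jun2021} and \citet{sawarni2024} remove $\kappa$ from leading terms by weighting samples by the local slope. Our division of each level into pilot and main samples follows \citet{split}. The hard instances are blocks of the usual hypercube construction \citep[Chapter~24]{ls2020}.

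\section{Deferred proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:labels}}

\paragraph{Counting.}
Each table completes at most $n_i$ batches. For each batch, it stops at most $B$ jobs while the batch fills and at most $2^i$ more before the batch is absorbed. Line~4 stops at most $2^i$ jobs at level $i$. So we may take
\[
N_i=2^i+n_i\,(B_{\rm pilot}+B_{\rm main}+2^{i+1}).
\]
Since $\alpha_i\le2\bar d\ell_i$,
\[
B_{\rm pilot}\le65\,\kappa^2d^2\ell_i^22^i,\qquad B_{\rm main}\le5\cdot10^5S^2\bar d\,\ell_i^24^i .
\]
The first bound on $N_i$ follows from $S\le\ell_i$. Since $\Xi_i\ge10$, we also have $\ell_i\le\Xi_i^3$, $n_i\le\Xi_i^4$, and $B\le\Xi_i^{14}$ for both tables. This gives $N_i\le\Xi_i^{19}$.

\paragraph{Tables are rarely exhausted.}
Fix a table of level $i$ and a batch number. Whether job $j$ joins this batch is determined by $\mathcal H_j$, and so are its values $q_j$ and $\rho_j\le1$. Let $o_j$ indicate that it is probed. Then $\E[e^{-o_j\rho_j}\mid\mathcal H_j]\le e^{-q_j\rho_j/2}$. Hence $\exp(\sum_j(q_j\rho_j/2-o_j\rho_j))$, summed over the jobs that have joined so far, is a nonnegative supermartingale. By Ville's inequality, the probability that the batch fills with $\sum_jo_j\rho_j<1$ is at most $e^{1-2\ell_i}\le e^{-\ell_i}$.

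The matrix $\V$ is constant while the batch fills. If $\sum_jo_j\rho_j\ge1$, absorbing the batch multiplies $\det\V$ by at least $1+\sum_jo_j\|\psi_j\|_{\V^{-1}}^2\ge2$. On the other hand, we always have
\[
\det\V/\det\V_0\le(1+n_iB)^d\le\Xi_i^{19d}<2^{n_i}.
\]
So the table is ever exhausted with probability at most $n_ie^{-\ell_i}$.

\paragraph{Conditional independence.}
Order the tables as pilot $1$, main $1$, pilot $2$, and so on. For a given table, let $\mathcal G$ be generated by the stream, all probe coins, and the variables $U_{j,1}$ of the jobs probed by earlier tables. The jobs that reach the table, their values $J,\psi,\rho,q$, and the table's batches, due dates, probed pairs and Gram matrices are all $\mathcal G$-measurable. This holds by induction over the tables, because a table's outcomes enter only its estimate, and only later tables use that estimate.

Each job is probed by at most one table. Revealing the variables $U_{j,1}$ table by table therefore always reveals fresh members of an i.i.d.\ family, chosen on the basis of what is already revealed. So, given $\mathcal G$, the table's outcomes are independent Bernoulli variables with means $\mu(\langle\phi_s,\theta^*\rangle)$.

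Put $\xi=\sum_s(D_s-\mu(\langle\phi_s,\theta^*\rangle))\phi_s$. If $\langle\phi_s,\theta^*\rangle\in J_s$ for all stored probes, then \eqref{eq:est} and the mean value theorem give
\begin{equation}\label{eq:lin}
\Hm(\theta-\theta^*)=\xi-\alpha\theta^*,\qquad \Hm=\alpha\I+\sum_sw_s\phi_s\phi_s\tp,
\end{equation}
where each $w_s$ is a value taken by $\dot\mu$ on $J_s$.

\paragraph{The pilot table.}
Here $J_s=[-S,S]$, so \eqref{eq:lin} holds with $\Hm\succeq\V/\kappa$. Taking the inner product with $\tilde\theta_i-\theta^*$ yields
\[
\|\tilde\theta_i-\theta^*\|_{\V}\le\kappa\|\xi\|_{\V^{-1}}+S .
\]
By Hoeffding's inequality, each coordinate of $\V^{-1/2}\xi$ exceeds $\sqrt{\ell_i}$ in absolute value with probability at most $2e^{-2\ell_i}$. The table is updated at most $n_i$ times. So, except with probability $2dn_ie^{-2\ell_i}$, all its versions satisfy $\|\tilde\theta_i-\theta^*\|_{\V}\le2\kappa\sqrt{d\ell_i}$.

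Let $\mathcal E_i$ be the event that this holds and the pilot table is never exhausted. On $\mathcal E_i$, every job that reaches the main table has passed the pilot test, so
\[
|z(a)-\langle\phi(a),\theta^*\rangle|\le\frac{2\kappa\sqrt{d\ell_i}}{4\kappa d\sqrt{\ell_i}}=\eta\qquad\text{for all }a .
\]

\paragraph{The main table.}
Fix $j$ and condition on the main table's $\mathcal G$, which determines $\mathcal E_i$. Suppose that $\mathcal E_i$ holds and job $j$ reaches the table, and consider the version of the table that it sees. Since $|\ddot\mu|\le\dot\mu$, the slope $\dot\mu$ on each $J_s$ is within a factor $e^\eta$ of its value at the midpoint. So \eqref{eq:lin} holds with $e^{-\eta}\V\preceq\Hm\preceq e^\eta\V$, and
\begin{equation}\label{eq:op}
\|\V^{1/2}\Hm^{-1}\V^{1/2}-\I\|_{\rm op}\le e^\eta-1\le d^{-1/2}.
\end{equation}

For a $\mathcal G$-measurable unit vector $u$, the variable $u\tp\V^{-1/2}\xi$ is a sum of independent centered terms. They are bounded by $\alpha_i^{-1/2}$ and have total variance at most $e^\eta\le2$. By Bernstein's inequality, $|u\tp\V^{-1/2}\xi|\le3\sqrt{\alpha_i}$ except with probability $2e^{-\alpha_i}$.

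If $\bar d=d$, apply this to a $1/2$-net of the sphere with at most $5^d$ points, which gives $\|\xi\|_{\V^{-1}}\le6\sqrt{\alpha_i}$. Otherwise, apply it to the $d$ coordinate vectors and the $K=2^{\bar d}$ directions $\V^{-1/2}\phi(a)$. In both cases, except with probability $4de^{-\ell_i}$,
\[
\|\xi\|_{\V^{-1}}\le6\sqrt{d\alpha_i},\qquad |\phi(a)\tp\V^{-1}\xi|\le6\sqrt{\alpha_i}\,\|\phi(a)\|_{\V^{-1}}\quad\text{for all }a .
\]
Write $\hat\theta_i-\theta^*=\V^{-1}\xi+(\Hm^{-1}-\V^{-1})\xi-\alpha_i\Hm^{-1}\theta^*$. With \eqref{eq:op} and $\V\succeq\alpha_i\I$, this gives
\[
|\langle\phi(a),\hat\theta_i-\theta^*\rangle|\le(6+6+2S)\sqrt{\alpha_i}\,\|\phi(a)\|_{\V^{-1}}\le\beta_i\|\phi(a)\|_{\V^{-1}} .
\]
The true logit lies in $J(a)$, so projection does not increase the error. Since $e^\eta\sqrt{\dot\mu}\le1$, a job that passes the main test satisfies
\begin{equation}\label{eq:accurate}
|\hat p_i(a)-p_j(a)|\le e^\eta\dot\mu(z(a))\beta_i\|\phi(a)\|_{\V^{-1}}\le\beta_i\|\psi(a)\|_{\V^{-1}}\le\frac{\tau_i(a)}{16}\quad\text{for all }a .
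\end{equation}
Say that level $i$ \emph{errs on} job $j$ if $I_j>i$ and $|\hat p_i(a)-p_j(a)|>\tau_i(a)/16$ for some $a$. By \eqref{eq:accurate}, this requires an exhausted table or the failure of one of the two concentration bounds. Its probability is at most
\[
2n_ie^{-\ell_i}+2dn_ie^{-2\ell_i}+4de^{-\ell_i}\le\Xi_i^{-195}.
\]

\paragraph{Errors contract.}
Fix job $j$ with level $i$. For $h<i$, define
\[
e_h=\max_a\big(|\hat p_h(a)-p_j(a)|-g_j(a)/8\big)\in[0,1],\qquad \hat g_h(a)=\max_{a'}\hat p_h(a')-\hat p_h(a).
\]
Every server has $\hat p_h(a)\le p_j^*+e_h$, and a best server has $\hat p_h(a)\ge p_j^*-e_h$. Hence
\begin{equation}\label{eq:gaps}
\big|\max_a\hat p_h(a)-p_j^*\big|\le e_h,\qquad |\hat g_h(a)-g_j(a)|\le2e_h+g_j(a)/8 .
\end{equation}
If level $h$ does not err on the job, then $|\hat p_h(a)-p_j(a)|\le(\Delta_h+2e_{h-1}+9g_j(a)/8)/16$. Therefore
\[
e_h\le\Delta_h/16+e_{h-1}/8 .
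\]
Suppose that no level $h$ with $i/2\le h<i$ errs on the job. There are $\lfloor i/2\rfloor$ such levels, so
\[
e_{i-1}\le8^{-\lfloor i/2\rfloor}+\Delta_{i-1}/12\le3\Delta_i .
\]
By \eqref{eq:gaps}, $|v_j-p_j^*|\le3\Delta_i$ and $g_j(a)\le\frac87(\hat g_{i-1}(a)+6\Delta_i)\le7\tau_i(a)$ for all $a$. In particular, $g_j(a_j)\le7\Delta_i$. In either table, $q(a)g_j(a)\le7\Delta_i$, which gives the last condition in \eqref{eq:reliable}. So the job is reliable.

Finally, $\Xi_h\ge\Xi_i^{1/2}$ for $h\ge i/2$. The probability that job $j$ has level $i$ and is unreliable is therefore at most $\sum_{h\ge i/2}\Xi_h^{-195}\le\Xi_i^{-90}$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}
Consider either system. Given the stream and that system's history before round $t$, the unused uniform variables of a waiting job are i.i.d. An attempt can succeed only if its variable is at most $p_j^*$. So the job's expected remaining size is at least $1/p_j^*$, with equality for the oracle. Thus $\E[\Phi(t)]\ge\E[Q(t)]$ and $\E[\Phi^*(t)]=\E[Q^*(t)]$, which proves the first claim.

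For the second claim, consider the jobs $j\in[s,t)$ with sizes $\widehat G_j$ and weights $v_j$. They are the only jobs the learner holds between rounds $s$ and $t$, and it serves them by the priority rule. Compare this with the schedule that serves one of these jobs whenever the oracle does and idles otherwise. That schedule leaves remaining sizes $r_j^*(t)+Z_j$. Put $\delta_j=r_j(t)-r_j^*(t)-Z_j$. Lemma~\ref{lem:priority} gives $\sum_{j=s}^{t-1}v_j\delta_j\le0$. Also $|\delta_j|\le\widehat G_j$, since both remaining sizes lie in $[0,\widehat G_j]$. Hence
\[
\Phi(t)-\Phi^*(t)\le\sum_{j=s}^{t-1}p_j^*(Z_j+\delta_j)\le\sum_{j=s}^{t-1}\big(p_j^*Z_j+(p_j^*-v_j)\delta_j\big)\le\sum_{j=s}^{t-1}\cost_j .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}

\paragraph{Fine jobs.}
Let job $j$ be fine with level $i$, and condition on $\mathcal H_j$. We have $Z_j>0$ exactly when the learner's attempt number $G_j$ fails. Given $G_j$, the variable $U_{j,G_j}$ is uniform on $[0,p_j^*]$. So \eqref{eq:reliable} gives $\P(Z_j>0\mid\mathcal H_j)\le14\Delta_i/p_j^*$. Given $Z_j>0$, the variable $Z_j$ is geometric with parameter $p_j(a_j)\ge p_j^*/2$. Thus
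\[
\E[Z_j\mid\mathcal H_j]\le28\Delta_i/(p_j^*)^2,\qquad \E[\widehat G_j\mid\mathcal H_j]\le3/p_j^*,
\]
and $\E[\cost_j\mid\mathcal H_j]\le(28+9)\Delta_i/p_0$. Since $2\zeta\le p_0/4$, Lemma~\ref{lem:geom} also gives
\[
\E[e^{2\zeta Z_j}\mid\mathcal H_j]\le1+\frac{14\Delta_i}{p_0}\cdot\frac{8\zeta}{p_0}\le e^{2\zeta\chi_j}.
\]
Let $\widetilde Z_j=(Z_j-\chi_j)\ind{\text{job $j$ is fine}}$. Then $Z_j\le\chi_j+\widetilde Z_j$ for every $j$. Successive conditioning gives $\E\exp(2\zeta\sum_{j=s}^{t-1}\widetilde Z_j)\le1$ for all fixed $s\le t$.

\paragraph{Fluctuations of the workload.}
Write $m_j=A(j)/p_j^*$. Given the stream, the $G_j$ are independent, and Lemma~\ref{lem:geom} bounds the conditional mean of $e^{2\zeta G_j}$ by $\exp(2\zeta(1+\eps/4)m_j)$. Moreover,
\[
(1+\eps/4)m_j-1+\eps/2\le(1+\eps/4)(m_j-1+\eps),\qquad 2\zeta(1+\eps/4)\le\eps p_0 .
\]
Assumption~\ref{ass:slack} and Jensen's inequality give $\E\exp(2\zeta\sum_{j=s}^{t-1}(G_j-1+\eps/2))\le b$. By Cauchy--Schwarz,
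\[
\E\exp\Big(\zeta\sum_{j=s}^{t-1}(G_j+\widetilde Z_j-1+\eps/2)\Big)\le b .
\]
Let $X_t=\max_{s\le t}\sum_{j=s}^{t-1}(G_j+\widetilde Z_j-1+3\eps/8)$. Markov's inequality and a union bound over $s$ give $\P(X_t>x)\le8b\,e^{-\zeta x}/(\zeta\eps)$ for $x\ge0$. By the choice of $y$,
\begin{equation}\label{eq:X}
\E\big[[X_t-y]^+\big]\le1/k .
\end{equation}

\paragraph{The current busy period.}
Let $s\le t$ be the last round with $Q(s)=0$. The learner makes an attempt in every round strictly between $s$ and $t$. Hence
\begin{equation}\label{eq:work}
\Phi(t)\le\sum_{j<t}r_j(t)\le1+\sum_{j=s}^{t-1}(\widehat G_j-1)\le\Big(1+y-\frac{\eps(t-s)}8\Big)+[X_t-y]^++Y_t .
\end{equation}
Together with \eqref{eq:X} and Lemma~\ref{lem:path}, this proves $R_t\le2+y+\E[Y_t]$. For \eqref{eq:decomp}, we distinguish three cases.
\begin{itemize}
\item If $t-s>L$, the first bracket on the right of \eqref{eq:work} is negative.
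\item Suppose $t-s\le L$ and a forced attempt occurs between $s$ and $t$. The forced job $j$ has $j\ge s$. If its level is $i$, the due date of its batch lies in $[j+2^i,t)$. So $2^i\le L$ and $F_t$ holds. The first bracket is at most $1+y$.
\item If $t-s\le L$ and there is no such attempt, Lemma~\ref{lem:path} applies.
\end{itemize}
In every case,
\[
\Phi(t)-\Phi^*(t)\le\sum_{j=t-L}^{t-1}\cost_j+(1+y)\ind{F_t}+Y_t+[X_t-y]^+ .
\]
Take expectations and use \eqref{eq:X}. \qed

\subsection{Proof of Lemma~\ref{lem:group}}
Let $\Sigma=\sum_{j\in\mathcal J}\chi_j$. The first bound follows from $Y_t^{\mathcal J}\le\Sigma$. Since $Y_t^{\mathcal J}\ge0$, a maximizing $s$ satisfies $\gamma(t-s)\le\Sigma$. Therefore
\[
Y_t^{\mathcal J}\le\sum_{j<t}\ind{j\in\mathcal J}\,\chi_j\,\ind{\Sigma\ge\gamma(t-j)} .
\]
Let $\chi_1',\ldots,\chi_N'$ be i.i.d.\ from the law of the charges, with sum $\Sigma'$, and set $h(n)=\E[\chi_1'\ind{\Sigma'\ge\gamma n}]$. Conditioning on $\mathcal J$ and using $|\mathcal J|\le N$ gives the second bound. The function $h$ is nonincreasing, and $\|h\|_1\le\E[\chi_1'\Sigma']/\gamma\le N\sigma^2/\gamma$. \qed

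\section{Deferred proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:assouad}}
Let $\P_\omega$ be the law of the history through round $T$ for a fixed $\omega$, and let $(x_u,a_u)$ be the context and server used in round $u$. Let $T_x$ count the attempts on context $x$ through round $T$, and let $T_x'\le T_x$ count those with $\iota_u=1$.

All success probabilities are at least $\mu(-1)\ge1/4$. So $T_x$ is dominated by a sum of $T$ independent terms, each of which is geometric with parameter $1/4$ with probability $1/n$, and zero otherwise. That geometric law has mean $4$ and second moment $28$. Since $T\ge n$,
\[
\E_\omega[T_x]\le4T/n,\qquad \E_\omega[T_x^2]\le(4T/n)^2+28T/n\le(7T/n)^2 .
\]

Let $\omega'$ be $\omega$ with entry $(x,i)$ flipped. Only the logits of context $x$ change, each by $2\Delta/m$. The chain rule and Lemma~\ref{lem:standard}(c) give
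\[
D_{\rm KL}(\P_\omega\|\P_{\omega'})\le\frac{4T}n\cdot\frac{\Delta^2}{2m^2}=\frac{2\Delta^2T}{d'} .
\]
By Pinsker's inequality, the measure $(\P_\omega-\P_{\omega'})^+$ has mass at most $\delta=\Delta\sqrt{T/d'}$. This measure is also dominated by $\P_\omega$.

Let $W_{x,i}^\omega$ count the rounds $u\le T$ with $\iota_u=1$, $x_u=x$ and $a_{u,i}\ne\omega_{x,i}$. Then $W_{x,i}^\omega+W_{x,i}^{\omega'}=T_x'$ on every history. By Cauchy--Schwarz,
\[
\E_\omega[W_{x,i}^\omega]+\E_{\omega'}[W_{x,i}^{\omega'}]\ge\E_\omega[T_x']-\int T_x'\,d(\P_\omega-\P_{\omega'})^+\ge\E_\omega[T_x']-\frac{7T}n\sqrt\delta .
\]
Averaging over $\omega$ gives $\E[W_{x,i}^\omega]\ge\frac12(\E[T_x']-7T\sqrt\delta/n)$. Since $\dot\mu\ge1/6$ on $[-1,1]$, every nonempty round has
\[
g(u)\ge\frac{\Delta}{3m}\sum_{i=1}^m\ind{a_{u,i}\ne\omega_{x_u,i}} .
\]
Summing over $x$ and $i$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:persist}}
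All jobs have the same $p^*$, so the oracle's queue length is a birth--death chain. While it is positive, it moves as a random walk with steps $A-D^*$, where $A$ and $D^*$ are independent Bernoulli variables with means $\lambda$ and $p^*$. A step has mean in $[-2\eps,-\eps]$ and variance in $[3/16,1/2]$.

Let $f_h(l)$ be the mean of this chain after $h$ rounds from state $l$, and let $\nabla f_h(l)=f_h(l)-f_h(l-1)$. Telescoping $f_{t-u}(Q(u))$ over $u=1,\ldots,t$ gives
\[
R_t=\sum_{u<t}\E\big[g(u)\,\nabla f_{t-u-1}(Q(u)+A(u))\big],
\]
where empty rounds contribute zero.

Run two copies of the chain from $l$ and $l-1$ with the same randomness. They stay ordered, so $\nabla f_h\ge0$. They differ by one for as long as the lower copy is positive. Let $h\le L_0$ and $l\ge4/\eps$, so that $l-1\ge3/\eps$. The drift over $h$ steps is at least $-2/\eps$. By Kolmogorov's inequality, the centered walk stays strictly within $1/\eps$ of zero with probability at least $1/2$. On that event the lower copy stays positive. So $\nabla f_h(l)\ge1/2$, which proves the first claim.

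The chain started from zero is stochastically smaller than its stationary version. The stationary mean is $\lambda(1-\lambda)/(p^*-\lambda)\le1/(4\eps)$, which proves the second claim.

Finally, couple the learner's outcomes with i.i.d.\ Bernoulli$(p^*)$ variables $D^*(r)\ge D(r)$, independent of the arrivals. For $u>L_0$,
\[
Q(u)\ge\sum_{r=u-L_0}^{u-1}\big(A(r)-D^*(r)\big).
\]
This sum of bounded i.i.d.\ terms has mean at least $-2/\eps$ and variance at least $3L_0/16$. By the Berry--Esseen theorem, it exceeds $4/\eps$ with probability at least an absolute $c_0>0$, once $\eps$ is below an absolute constant. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:geom}
Let $G\ge1$ be geometric with parameter $p$, and let $0\le s\le p/2$. Then $\E[e^{sG}]\le p/(p-s)$, which is at most both $1+2s/p$ and $\exp(s/p+s^2/p^2)$.
\end{lemma}
\begin{proof}
We have $\E[e^{sG}]=p/(e^{-s}-1+p)\le p/(p-s)$. For $x\in[0,1/2]$, we have $1/(1-x)\le1+2x$ and $-\log(1-x)\le x+x^2$.
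\end{proof}

The remaining facts are standard.

\begin{lemma}\label{lem:standard}
Let $X$ be a finite sum of independent centered variables, and let $x>0$.
\begin{enumerate}
\item[(a)] (Hoeffding) If the terms lie in intervals whose squared lengths sum to at most $1$, then $\P(|X|>\sqrt x)\le2e^{-2x}$.
\item[(b)] (Bernstein) If the terms are bounded by $r$ in absolute value and $\mathrm{Var}(X)\le v$, then $\P(|X|>\sqrt{2vx}+2rx/3)\le2e^{-x}$.
\item[(c)] For all real $z,z'$, the KL divergence between the Bernoulli laws with means $\mu(z)$ and $\mu(z')$ is at most $(z-z')^2/8$.
\item[(d)] (Ville) A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
\end{enumerate}
\end{lemma}

\end{document}
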